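# A phase transition in the feasibility loop of the Hungerländer–Rendl active set method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active set method of Hungerländer and Rendl for strictly convex quadratic problems with simple bounds restores primal feasibility by a loop: all variables that violate their bounds are fixed there, and the problem is solved again in the other variables. We study how much objective value this loop can lose, in the worst case over all dimensions and all Hessians with condition number at most $\kappa$. There is a critical value $\kappa_*$, which we locate between $16.4$ and $9+4\sqrt5<17.95$. For $\kappa<\kappa_*$ the infeasibility decays geometrically, and the loss is within a constant factor of the unavoidable loss. For $\kappa>\kappa_*$ this factor can be exponential in the number of rounds. For $\kappa\ge16$ the worst-case growth rate of the infeasibility per round lies between $(\kappa-1)/(4\sqrt\kappa)$ and $\sqrt\kappa/4$. We also prove that for $\kappa\le5$ the method never calls its recursive safeguard and stops after $O(n\log n)$ iterations. For iterations whose loop takes a single round, the sharp threshold for the safeguard is $\kappa=8$.

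**Key words.** primal-dual active set methods; quadratic programming; simple bounds; condition number; worst-case analysis

## 1 Introduction

Let $Q$ be a symmetric positive definite $n\times n$ matrix and let $b,q\in\mathbb R^n$. This paper is about the problem

$$\min_x\; J(x):=\tfrac12x^\top Qx+q^\top x\quad\text{subject to } x\le b. \tag{1}$$

The primal-dual active set method of Bergounioux et al. [2] and Kunisch and Rendl [12], called the KR-Algorithm, guesses the active bounds, solves a linear system, and corrects all wrong signs at once. It is a semismooth Newton method [9], and it can cycle [1, 5]. Convergence holds under conditions on $Q$, see [9, 12]. In particular, a result of Griewank et al. [7] on absolute value equations (see also [16, Proposition 5.1]) gives convergence for $\operatorname{cond}(Q)<4$ after a Cayley transform. Safeguards for general $Q$ are studied by Júdice and Pires [11], Curtis et al. [5], Gu and Gao [8], and Schmelzer and Stoll [18].

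Hungerländer and Rendl [10] make every outer iterate feasible by an inner loop, which fixes all violating variables at their bounds and solves again until no violation is left. They point out that the result can be worse than the previous iterate, and they treat this case by recursion. The loop is also used on its own as a heuristic, for instance in control allocation [3]. If $Q^{-1}$ has nonpositive off-diagonal entries, it is Chandrasekaran's algorithm [4] for the dual problem and it is exact, see also Németh and Németh [15]. For general $Q$ we know of no earlier bound on the quality of the point it returns.

We ask how much the loop can lose. Cutting a point off at the bounds costs at most $\operatorname{cond}(Q)$ times the unavoidable increase of $J$. The loop looks like a refinement of this, because it reoptimizes. But each reoptimization creates new violations, and these may feed on one another. For Hessians with $\operatorname{cond}(Q)\le\kappa$ we prove the following.

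- There is a critical value $\kappa_*\in[16.4,\,9+4\sqrt5]$. Below it the violations die out geometrically and the loop is a constant-factor approximation in every dimension. Above it the loss can be exponential in the number of rounds (Theorem 8).
- For $\kappa\ge16$ the worst-case growth rate of the violations is $\sqrt\kappa/4$, up to a relative error of at most $1/\kappa$ (Theorem 8).
- For $\kappa\le5$ the method of [10] never uses recursion and needs $O(n\log n)$ iterations (Theorem 10). An iteration whose loop takes one round decreases $J$ if $\kappa<8$, and the constant 8 is best possible (Theorem 11).
- It matters that all violated bounds are activated together. If they are activated one at a time, by least index or by largest violation, no dimension-free guarantee holds for any $\kappa>1$ (Proposition 12).

We do not determine $\kappa_*$ exactly. Our upper bounds combine a spectral inequality with suitable multipliers, an idea taken from the analysis of first-order methods [6, 14]. Here the multipliers have to exploit the signs of each single variable before it is activated. The lower bounds come from Toeplitz Cholesky factors.

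Section 2 recalls the method and defines the quantities we study. Section 3 bounds the growth of the infeasibility. Section 4 constructs unstable instances and proves the main theorem. Section 5 deals with the safeguard, and Section 6 with variants of the loop.

**Notation:** For $\mathcal A\subseteq\{1,\dots,n\}$ we write $\bar{\mathcal A}$ for the complement, and $x_{\mathcal A}$, $Q_{\mathcal A}$ for the subvector and the principal submatrix. Vector inequalities are componentwise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\|_Q^2=x^\top Qx$. The vector of violations is $r(x):=\max(x-b,0)$. All statements refer to exact arithmetic.

## 2 The modified KR-Algorithm from [10]

We write $[x,\alpha]=\mathrm{KKT}(\mathcal A)$, or just $x=\mathrm{KKT}(\mathcal A)$, for the solution of

$$Qx+q+\alpha=0,\qquad x_{\mathcal A}=b_{\mathcal A},\qquad \alpha_{\bar{\mathcal A}}=0 .$$

The set $\mathcal A$ is **primal feasible** if $x\le b$, and **optimal** if in addition $\alpha\ge0$. The loop in Table 1, which is (11) in [10], extends any set $\mathcal B^0$ to a primal feasible set.

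| Feasibility loop |
|---|
| $x^0=\mathrm{KKT}(\mathcal B^0)$, $j=0$ |
| **while** $x^j\not\le b$: $\ j\leftarrow j+1$; $\ \mathcal V_j=\{i\notin\mathcal B^{j-1}:x_i^{j-1}\ge b_i\}$; $\ \mathcal B^j=\mathcal B^{j-1}\cup\mathcal V_j$; $\ x^j=\mathrm{KKT}(\mathcal B^j)$ |
| **return** $y=x^m$, where $m=j$ is the number of rounds |

Table 1: The loop that restores primal feasibility.

An iteration of the modified KR-Algorithm begins with a primal feasible, nonoptimal set $\mathcal A$ and $[x,\alpha]=\mathrm{KKT}(\mathcal A)$. It runs the loop from $\mathcal B^0=\{i\in\mathcal A:\alpha_i\ge0\}$ and accepts $\mathcal B^m$ if $J(y)<J(x)$. Otherwise it solves a smaller problem recursively (Cases 2 and 3 in [10]). We call this recursion the **safeguard**.

Suppose that $x^0$ is infeasible. Let $x^\star$ minimize $J$ over all $x\le b$ with $x_{\mathcal B^0}=b_{\mathcal B^0}$. This is the best point the loop could return. We define the **loss factor**

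$$\rho:=\frac{J(y)-J(x^0)}{J(x^\star)-J(x^0)}\ \ge 1$$

and the **growth rate**

$$\Theta(\kappa):=\limsup_{j\to\infty}g_j(\kappa)^{1/j},\qquad g_j(\kappa):=\sup\frac{\|r(x^j)\|}{\|r(x^0)\|}.$$

The supremum is over all $n$, all problems (1) with $\operatorname{cond}(Q)\le\kappa$, and all $\mathcal B^0$ with $x^0$ infeasible. We put $x^j=y$ for $j>m$.

The variables in $\mathcal B^0$ never move, and eliminating them replaces $Q$ by a principal submatrix. After scaling $J$ we may therefore assume

$$\mathcal B^0=\emptyset,\qquad \kappa^{-1}I\preceq Q\preceq I. \tag{2}$$

Then $2(J(x)-J(x^0))=\|x-x^0\|_Q^2$ for all $x$. Moreover $(I-Q)(\kappa Q-I)\succeq0$, that is,

$$\|d\|^2+\kappa\|Qd\|^2\le(\kappa+1)\,d^\top Qd\qquad\text{for all } d. \tag{3}$$

For $1\le j\le m$ we set

$$d^j:=x^{j-1}-x^j,\qquad E_j:=\|d^j\|_Q^2,\qquad e^j:=(x^{j-1}-b)_{\mathcal V_j}\ge0 .$$

Note that $\|e^j\|=\|r(x^{j-1})\|$.

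**Lemma 1.** *Assume (2). The step $d^j$ vanishes on $\mathcal B^{j-1}$, and $Qd^j$ vanishes outside $\mathcal B^j$. The steps are mutually $Q$-orthogonal, so $2(J(y)-J(x^0))=\sum_jE_j$. Furthermore*

$$\kappa^{-1}\|e^j\|^2\le E_j\le\|e^j\|^2,\qquad \kappa^{-1}\sum_jE_j\cdot\kappa\ \le\ \rho\,\|e^1\|^2\ \le\ \kappa\sum_jE_j . \tag{4}$$

*Proof.* The vector $Qd^j$ is the difference of the multipliers of $x^j$ and $x^{j-1}$, so it is supported on $\mathcal B^j$. Later steps vanish on $\mathcal B^j$, which gives the orthogonality.

Let $\hat e$ be $e^j$ extended by zeros. Then $\hat e-d^j$ vanishes on $\mathcal B^j$ and is thus $Q$-orthogonal to $d^j$. Hence $E_j\le\|\hat e\|_Q^2\le\|e^j\|^2$. Also $E_j\ge\kappa^{-1}\|d^j\|^2\ge\kappa^{-1}\|e^j\|^2$.

Finally, every feasible point has Euclidean distance at least $\|e^1\|$ from $x^0$, and $x^0-r(x^0)$ is feasible. Therefore $\kappa^{-1}\|e^1\|^2\le\|x^\star-x^0\|_Q^2\le\|e^1\|^2$, which gives the bounds on $\rho$. □

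## 3 An upper bound on the growth of the infeasibility

A variable that is activated in round $l$ was strictly feasible in $x^0,\dots,x^{l-2}$. We use this fact for its last three steps, by means of a $3\times3$ matrix. Choose $\theta>0$ and $c,s\ge0$ with

$$c^2+s^2=1,\qquad \theta s\le c^2, \tag{5}$$

and put

$$\tau:=c(\theta+\theta c+s),\qquad M:=\begin{pmatrix}\tau&c^2&s\\c^2&s&0\\s&0&0\end{pmatrix}.$$

**Lemma 2.** *If $a=(a_0,a_1,a_2)^\top$ satisfies $a_0\ge0$, $\theta a_0+a_1\le0$ and $\theta^2a_0+\theta a_1+a_2\le0$, then $\|Ma\|\le\|a\|$.*

*Proof.* Write $a=a_0p+\hat a$ with $p=(1,-\theta,0)^\top$ and $\hat a=(0,\hat a_1,\hat a_2)^\top$. The assumptions say that $\hat a_1\le0$ and $\theta\hat a_1+\hat a_2\le0$. Consider the bilinear form $\Phi(a,a')=a^\top a'-(Ma)^\top Ma'$. We have

$$Mp=\big(c(\theta+s),\;c^2-\theta s,\;s\big)^\top\ge0,\qquad M\hat a=\big(c^2\hat a_1+s\hat a_2,\;s\hat a_1,\;0\big)^\top .$$

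Expanding gives $\|Mp\|^2=1+\theta^2$, so $\Phi(p,p)=0$. The matrix $\left(\begin{smallmatrix}c^2&s\\s&0\end{smallmatrix}\right)$ has eigenvalues $1$ and $-s^2$, so $\Phi(\hat a,\hat a)\ge0$. Since

$$c^2\hat a_1+s\hat a_2=(c^2-\theta s)\hat a_1+s(\theta\hat a_1+\hat a_2)\le0,$$

we have $M\hat a\le0$. Together with $p^\top\hat a=-\theta\hat a_1\ge0$ this yields $\Phi(p,\hat a)\ge0$. Hence $\Phi(a,a)\ge0$. □

**Lemma 3.** *Assume (2) and (5). If $2\tau\sqrt\kappa>\kappa+1$, then*

$$\sum_{j=1}^m\theta^{2-2j}E_j\le\frac{\tau^2}{2\tau\sqrt\kappa-\kappa-1}\,\|e^1\|^2 .$$

*Proof.* Denote the left-hand side by $S$. Put $\tilde d^j=\theta^{1-j}d^j$ for $1\le j\le m$ and $\tilde d^j=0$ otherwise, and let $\lambda^j=\sqrt\kappa\,Q\tilde d^j$. To each index $i\in\mathcal V_l$ we attach the vectors

$$a^{(i)}=(\tilde d_i^{\,l},\ \tilde d_i^{\,l-1},\ \tilde d_i^{\,l-2})^\top,\qquad z^{(i)}=(\lambda_i^l,\ \lambda_i^{l+1},\ \lambda_i^{l+2})^\top,$$

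whose entries are numbered $0,1,2$. All sums over $i$ run over $\mathcal B^m$. By (3),

$$\sum_i\big(\|a^{(i)}\|^2+\|z^{(i)}\|^2\big)\le\sum_j\big(\|\tilde d^j\|^2+\|\lambda^j\|^2\big)\le(\kappa+1)S. \tag{6}$$

By Lemma 1, a product $\tilde d_i^j\lambda_i^{j+k}$ can be nonzero only if $i\in\mathcal V_l$ with $j\le l\le j+k$. For $k=0,1,2$ we thus get

$$\sum_i\sum_{h=0}^k a^{(i)}_hz^{(i)}_{k-h}=\sum_j(\tilde d^j)^\top\lambda^{j+k}.$$

The right-hand side equals $\sqrt\kappa\,S$ for $k=0$. It is zero for $k=1,2$ by orthogonality. Weighting these three identities with $\tau$, $c^2$ and $s$ gives

$$\sum_i (z^{(i)})^\top Ma^{(i)}=\tau\sqrt\kappa\,S. \tag{7}$$

Let $i\in\mathcal V_l$ with $l\ge2$. The three expressions in Lemma 2 are positive multiples of

$$x_i^{l-1}-b_i\ge0,\qquad x_i^{l-2}-b_i<0,\qquad x_i^{\max(l-3,0)}-b_i<0 .$$

Hence $\|Ma^{(i)}\|\le\|a^{(i)}\|$. For $i\in\mathcal V_1$ we have $a^{(i)}=(e^1_i,0,0)^\top$, and $c^4+s^2\le1$ gives $\|Ma^{(i)}\|^2\le\|a^{(i)}\|^2+\tau^2(e_i^1)^2$. Now sum the inequality $2z^\top Ma\le\|z\|^2+\|Ma\|^2$ over $i$. By (6) and (7),

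$$2\tau\sqrt\kappa\,S\le(\kappa+1)S+\tau^2\|e^1\|^2 .\qquad\square$$

We need three choices of the parameters.

**Corollary 4.**

*(a) $\Theta(16.4)\le0.999$.*

*(b) If (2) holds with $\kappa=5$, then $\sum_jE_j\le1.28\,\|e^1\|^2$.*

*(c) If $\kappa\ge16$, then $g_j(\kappa)\le\sqrt2\,\kappa\,(\sqrt\kappa/4)^j$. Moreover $\rho\le2\kappa^2(\kappa/16)^{m-1}$ whenever $\operatorname{cond}(Q)\le\kappa$.*

*Proof.* For (a) and (b) take $c=24/25$ and $s=7/25$, so that $\tau=1.8816\,\theta+0.2688$. For $\theta=0.999$ we get $2\tau\sqrt{16.4}>17.401$, and (a) follows from Lemma 3 and (4). For $\theta=1$ we get $\tau^2/(2\tau\sqrt5-6)<1.28$, which is (b).

For (c) take $\theta=\sqrt\kappa/4\ge1$ and

$$u=\frac1{7\theta},\qquad c=\frac{1-u^2}{1+u^2},\qquad s=\frac{2u}{1+u^2}.$$

Then $\theta s\le2/7<c^2$ and $\tau=2\theta(1+7u^2)(1-u^2)/(1+u^2)^2$. Since $u^2\le1/49$, this gives

$$\frac{16\theta}7\ \ge\ \tau\ \ge\ 2\theta(1+7u^2)(1-3u^2)\ \ge\ 2\theta+\frac{50}{343\,\theta}.$$

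Hence $2\tau\sqrt\kappa-\kappa-1=8\theta\tau-16\theta^2-1>8/49$. The constant in Lemma 3 is therefore at most $32\theta^2=2\kappa$. Both claims follow from (4). □

## 4 Unstable instances and the critical condition number

We first describe runs of the loop by triangular matrices. Let $L=(L_{il})$ be invertible and block lower triangular with $m$ diagonal blocks, and let $w=(w_1,\dots,w_m)$ be partitioned accordingly. Consider problem (1) with

$$Q=(LL^\top)^{-1},\qquad q=-QLw,\qquad b=0. \tag{8}$$

The point

$$x^j=L\,(0,\dots,0,w_{j+1},\dots,w_m) \tag{9}$$

vanishes on the first $j$ blocks. Its gradient $-L^{-\top}(w_1,\dots,w_j,0,\dots,0)$ vanishes on the other blocks. So $x^j$ solves the KKT system in which the first $j$ blocks are active. For $i>j$ the $i$-th block of $x^j$ is $T_{i,j+1}$, where

$$T_{ij}:=\sum_{l=j}^iL_{il}w_l .$$

We call $(L,w)$ **admissible** if

$$0\ne T_{ii}\ge0\ \text{ for all } i,\qquad T_{ij}<0\ \text{ for all } j<i .$$

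**Lemma 5.** *If $(L,w)$ is admissible, then the loop for (8) with $\mathcal B^0=\emptyset$ has $m$ rounds, and $e^i=T_{ii}$. Conversely, for the first $m$ rounds of any run satisfying (2) there is an admissible pair with the same vectors $e^1,\dots,e^m$ and with all singular values of $L$ in $[1,\sqrt\kappa]$.*

*Proof.* Admissibility says exactly that round $i$ activates block $i$. For the converse, recall that $x^0-x^j=Q^{-1}\alpha^j$, where the multiplier $\alpha^j$ is supported on $\mathcal B^j$. It is determined by $(Q^{-1})_{\mathcal B^j}\alpha^j_{\mathcal B^j}=(x^0-b)_{\mathcal B^j}$. So for $j\le m$ the vector $(x^j-b)_{\mathcal B^m}$ depends only on $H=(Q^{-1})_{\mathcal B^m}$ and $v=(x^0-b)_{\mathcal B^m}$. Order the variables by rounds, take the Cholesky factorization $H=LL^\top$, and put $w=L^{-1}v$. □

We also use a standard fact. Suppose that a matrix function $\Lambda(\zeta)=\sum_{k\ge0}\Lambda_k\zeta^k$ and its inverse are bounded and analytic in the unit disc. Let $L=(\Lambda_{i-l})_{i\ge l}$ be the associated block Toeplitz matrix with $m$ diagonal blocks. Then

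$$\|L\|\le\sup_{|\zeta|<1}\|\Lambda(\zeta)\|,\qquad\|L^{-1}\|\le\sup_{|\zeta|<1}\|\Lambda(\zeta)^{-1}\| . \tag{10}$$

Indeed, $L$ and $L^{-1}$ are compressions of the operators of multiplication by $\Lambda$ and $\Lambda^{-1}$ on the Hardy space $H^2$.

**Lemma 6.** *Let $\kappa>1$, $m\ge1$ and $0<\vartheta<\theta:=(\kappa-1)/(4\sqrt\kappa)$. There is a problem with $n=2m$ and block tridiagonal $Q$, with $2\times2$ blocks and $\operatorname{cond}(Q)\le\kappa$, on which the loop has $m$ rounds and $\|e^j\|=\vartheta^{j-1}\|e^1\|$.*

*Proof.* Put $\sigma=1+2\theta^2$ and $t=\sqrt{1+4\theta^2}=\frac12(\sqrt\kappa+1/\sqrt\kappa)$. Let $\Lambda(\zeta)=\Lambda_0+\Lambda_1\zeta$ with

$$\Lambda_0=\begin{pmatrix}\sigma&0\\2\theta^2&t\end{pmatrix},\qquad\Lambda_1=\theta\begin{pmatrix}1&-t\\1&-t\end{pmatrix}.$$

Direct computation gives

$$\det\Lambda(\zeta)=t\sigma,\qquad\operatorname{tr}\Lambda_0^\top\Lambda_1=0,\qquad\|\Lambda_0\|_F^2+\|\Lambda_1\|_F^2=2t^2\sigma .$$

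For $|\zeta|=1$ the singular values of $\Lambda(\zeta)$ therefore satisfy $s_1s_2=t\sigma$ and $s_1^2+s_2^2=2t^2\sigma$. They do not depend on $\zeta$, and their ratio is $\sqrt\kappa$. Since the determinant is constant, $\Lambda^{-1}$ is also a polynomial of degree one. By (10) and the maximum principle, $Q=(LL^\top)^{-1}$ has $\operatorname{cond}(Q)\le\kappa$. It is block tridiagonal because $L^{-1}$ is block bidiagonal.

Take $w_j=\vartheta^{j-1}(\varepsilon,1)^\top$ with $\varepsilon>0$. Then $T_{ii}=\vartheta^{i-1}\Lambda_0(\varepsilon,1)^\top>0$, and for $j<i$

$$T_{ij}=\vartheta^{i-2}(\vartheta\Lambda_0+\Lambda_1)(\varepsilon,1)^\top .$$

As $\varepsilon\to0$ this tends to $\vartheta^{i-2}t\,(-\theta,\ \vartheta-\theta)^\top<0$. So the pair is admissible for small $\varepsilon$, and Lemma 5 applies. □

It remains to exclude a whole interval of condition numbers on which $\Theta=1$. We show that any run can be amplified exponentially by a perturbation whose size does not depend on the length of the run.

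**Lemma 7.** *Let $\kappa>1$ and $1<\gamma<1+1/\sqrt\kappa$, and put $\kappa'=\kappa\gamma^2/(1-(\gamma-1)\sqrt\kappa)^2$. Then $g_j(\kappa')\ge\gamma^jg_j(\kappa)$ for all $j$.*

*Proof.* Let $(L,w)$ be admissible with the singular values of $L$ in $[1,\sqrt\kappa]$. Put $w_i'=\gamma^{i-1}w_i$ and $L'=L+N$, where the only nonzero blocks of $N$ are

$$N_{i,i-1}=-(\gamma-1)\,\frac{T_{ii}\,w_{i-1}^\top}{\|w_{i-1}\|^2}.$$

Here $w_{i-1}\ne0$ because $T_{i-1,i-1}\neq0$. For the new pair we have $T'_{ii}=\gamma^{i-1}T_{ii}$. For $j<i$, summation by parts gives

$$T'_{ij}=\gamma^{j-1}T_{ij}+\sum_{l=j+1}^{i}(\gamma^{l-1}-\gamma^{l-2})T_{il}+N_{i,i-1}w'_{i-1}.$$

The last term cancels the summand with $l=i$, and all remaining terms are negative. So $(L',w')$ is admissible.

From $T_{i,i-1}<0$ we get $0\le T_{ii}\le-L_{i,i-1}w_{i-1}$, and hence $\|T_{ii}\|\le\sqrt\kappa\,\|w_{i-1}\|$. It follows that $\|N\|\le(\gamma-1)\sqrt\kappa$. The singular values of $L'$ thus lie in $[1-(\gamma-1)\sqrt\kappa,\ \gamma\sqrt\kappa]$. Now apply both parts of Lemma 5 with $m=j+1$. □

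We can now prove the main result.

**Theorem 8.** *The growth rate $\Theta$ is strictly increasing on $(1,\infty)$ and satisfies*

$$\Theta(\kappa)\ge\frac{\kappa-1}{4\sqrt\kappa}\quad(\kappa>1),\qquad\Theta(\kappa)\le\frac{\sqrt\kappa}4\quad(\kappa\ge16).$$

*There is a number $\kappa_*$ with $16.4\le\kappa_*\le9+4\sqrt5$ and the following properties.*

*(a) If $1<\kappa<\kappa_*$, there are $C$ and $\vartheta<1$, depending only on $\kappa$, such that*

$$\|r(x^j)\|\le C\vartheta^j\|r(x^0)\|\quad\text{and}\quad\rho\le C$$

*for every problem (1) with $\operatorname{cond}(Q)\le\kappa$ and every $\mathcal B^0$ with $x^0$ infeasible.*

*(b) If $\kappa>\kappa_*$, there is $\vartheta>1$ such that, for infinitely many $m$, some problem with $\operatorname{cond}(Q)\le\kappa$ has a loop of $m$ rounds with $\rho\ge\vartheta^m$.*

*Proof.* The two bounds are Lemma 6 and Corollary 4(c). Since $g_j$ and $\Theta$ are nondecreasing in $\kappa$, they are finite and positive for all $\kappa>1$. In Lemma 7 we have $\kappa'\to\kappa$ as $\gamma\to1$, so $\Theta$ is strictly increasing.

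Let $\kappa_*=\sup\{\kappa:\Theta(\kappa)<1\}$. Corollary 4(a) gives $\kappa_*\ge16.4$. The lower bound on $\Theta$ equals 1 at $\kappa=(2+\sqrt5)^2$, so $\kappa_*\le9+4\sqrt5$.

In case (a) we have $\Theta(\kappa)<1$, so $g_j(\kappa)\le C\vartheta^j$ for some $C$ and $\vartheta<1$. By (4), $\rho\le\kappa\sum_{j\ge0}g_j(\kappa)^2<\infty$.

In case (b) strict monotonicity gives $\Theta(\kappa)>1$. Choose $1<\vartheta<\Theta(\kappa)$. For infinitely many $m$ there is a run with $\|e^m\|\ge\vartheta^{m-1}\|e^1\|$, and by Lemma 5 we may assume that it has exactly $m$ rounds. Then (4) gives $\rho\ge\vartheta^{2m-2}/\kappa$, which exceeds $\vartheta^m$ for large $m$. □

## 5 When the safeguard is needed

Consider one iteration of the modified KR-Algorithm, starting from $[x,\alpha]=\mathrm{KKT}(\mathcal A)$. We again eliminate the variables in $\mathcal B^0$ and assume (2). Put

$$d^0:=x-x^0,\qquad E_0:=\|d^0\|_Q^2 .$$

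On the remaining variables $Qd^0=-\alpha\ge0$, and this vector is nonzero. By Lemma 1,

$$2\big(J(x)-J(y)\big)=E_0-\sum_{j=1}^mE_j . \tag{11}$$

If $m=0$, the objective decreases. Otherwise we compare $d^0$ with the first step of the loop.

**Lemma 9.** *Let $m\ge1$.*

*(a) If (2) holds with $\kappa=5$, then $20E_1+25\|r(x^1)\|^2\le18E_0$.*

*(b) If $\operatorname{cond}(Q)<8$, then $E_1<E_0$.*

*Proof.* For an index $i$ write $\xi=(\xi_0,\xi_1)^\top=(d_i^0,d_i^1)^\top$ and $\eta=(\eta_0,\eta_1)^\top=((Qd^0)_i,(Qd^1)_i)^\top$. Always $\eta_0\ge0$. Since $x\le b$, there are two possibilities.

1. $i\in\mathcal V_1$. Then $\xi=(-u,v)^\top$ with $0\le v\le u$, and $r(x^1)_i=0$.
2. $i\notin\mathcal V_1$. Then $\eta_1=0$, $x_i^1-b_i\le-\xi_1$ and $x_i^1-b_i\le-\xi_0-\xi_1$.

For $2\times2$ matrices $W\succ0$ and $B$ define

$$\Psi_i=\xi^\top W\xi+\kappa\,\eta^\top W\eta-\xi^\top B\eta .$$

Apply (3) to the two columns of $(d^0,d^1)W^{1/2}$ and add. This gives

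$$\sum_i\Psi_i\le\sum_i\xi^\top\big((\kappa+1)W-B\big)\eta . \tag{12}$$

To evaluate the right-hand side we use $\sum_i\xi_0\eta_0=E_0$, $\sum_i\xi_1\eta_1=E_1$ and $\sum_i\xi_0\eta_1=\sum_i\xi_1\eta_0$.

(a) Take $W=\left(\begin{smallmatrix}10&5\\5&25\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}42&60\\0&170\end{smallmatrix}\right)$. The right-hand side of (12) is $18E_0-20E_1$. In the first case

$$5\Psi_i=(25\eta_1+5\eta_0+6u-17v)^2+(14u^2+154uv-164v^2)+\eta_0(225\eta_0+150u+170v)\ge0 .$$

In the second case $5(x_i^1-b_i)\le-\xi_0-5\xi_1$, and therefore

$$\Psi_i=(\xi_0+5\xi_1)^2+(3\xi_0-7\eta_0)^2+\eta_0^2\ge25\,r(x^1)_i^2 .$$

Summing over $i$ proves (a).

(b) Take $\kappa=8$ and scale $Q$ so that its spectrum lies in the open interval $(1/8,1)$. Then (12) is strict, because $d^0\ne0$. With $W=\left(\begin{smallmatrix}4&1\\1&2\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}22&16\\2&32\end{smallmatrix}\right)$ its right-hand side is $14(E_0-E_1)$. In the first case

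$$\Psi_i=4(2\eta_1+\eta_0+u-2v)^2+14v(u-v)+14\eta_0(2\eta_0+u+v)\ge0 .$$

In the second case $\Psi_i=\|\xi-\eta_0(3,-1)^\top\|_W^2\ge0$. □

**Theorem 10.** *If $\operatorname{cond}(Q)\le5$, the modified KR-Algorithm never calls the safeguard. Each iteration multiplies the optimality gap by at most $94/95$. For $n\ge2$ the algorithm stops after $O(n\log n)$ iterations, each of which solves at most $n+1$ linear systems.*

*Proof.* Scale $Q$ so that $\frac15I\preceq Q\preceq I$. Rounds $2,\dots,m$ form a run of the loop that starts from $\mathcal B^1$. So Corollary 4(b) gives $\sum_{j\ge2}E_j\le1.28\|r(x^1)\|^2$. With Lemma 9(a) we get $19\sum_{j\ge1}E_j\le18E_0$, and (11) yields

$$J(x)-J(y)\ge E_0/38>0 .$$

This bound also holds if $m=0$.

Let $(\bar x,\bar\alpha)$ be the optimal pair, $\Delta=x-\bar x$, and $\alpha^-=\max(-\alpha,0)$. We have $E_0\ge\|Qd^0\|^2=\|\alpha^-\|^2$. Since $\Delta_{\mathcal A}\ge0$ and $\alpha_{\bar{\mathcal A}}=0$,

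$$J(x)-J(\bar x)=-\alpha^\top\Delta-\tfrac12\|\Delta\|_Q^2\le\|\alpha^-\|\|\Delta\|-\tfrac1{10}\|\Delta\|^2\le\tfrac52\|\alpha^-\|^2 .$$

Hence each iteration removes at least $1/95$ of the gap.

The iteration bound follows by an argument in the style of Radzik [17]. Put

$$p^2:=\sum_{i\in\mathcal A}(b_i-\bar x_i)^2+\sum_{i\notin\mathcal A}\bar\alpha_i^2=\|\Delta_{\mathcal A}\|^2+\|(Q\Delta)_{\bar{\mathcal A}}\|^2 .$$

Then $p^2\le2\|\Delta\|^2$ and $\frac15\|\Delta\|^2\le\Delta^\top Q\Delta\le2p\|\Delta\|$. Moreover

$$J(x)-J(\bar x)=\tfrac12\|\Delta\|_Q^2-\bar\alpha^\top\Delta,\qquad 0\le-\bar\alpha^\top\Delta=-\bar\alpha_{\bar{\mathcal A}}^\top\Delta_{\bar{\mathcal A}}\le p\|\Delta\| .$$

So the gap and $p^2$ agree up to absolute constant factors.

By complementarity, each index contributes to $p^2$ either zero or a positive number that does not depend on $\mathcal A$. The largest current contribution is at least $p^2/n$. After $O(\log n)$ further iterations $p^2$ stays below this value, so the corresponding index never contributes again. This can happen at most $n$ times. □

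**Theorem 11.** *If $\operatorname{cond}(Q)<8$, every iteration whose loop has at most one round satisfies $J(y)<J(x)$. There is a problem with $n=3$ and $\operatorname{cond}(Q)=8$ on which an iteration with a one-round loop calls the safeguard.*

*Proof.* The first claim is (11) together with Lemma 9(b). For the second let $h=(\sqrt2,-\sqrt3,-\sqrt2)^\top$ and

$$Q=8I-hh^\top=\begin{pmatrix}6&\sqrt6&2\\\sqrt6&5&-\sqrt6\\2&-\sqrt6&6\end{pmatrix},\qquad q=\begin{pmatrix}12\\-2\sqrt6\\12\end{pmatrix},\qquad b=0 .$$

The eigenvalues of $Q$ are $1,8,8$. The set $\mathcal A=\{1\}$ is primal feasible, with $x=(0,0,-2)^\top$ and $\alpha_1=-8$. Thus $\mathcal B^0=\emptyset$ and $x^0=(-3,\sqrt6,0)^\top$. The rule in Table 1 activates $\{2,3\}$ and returns $y=(-2,0,0)^\top$. Since $J(y)=J(x)=-12$, the safeguard is called. □

## 6 Comments and Extensions

One might expect the loop to become safer if it activated only one violated bound per round. In the worst case the opposite is true. The example below rests on the same phenomenon as the unboundedness of triangular truncation [13]: the Cholesky factor of a matrix close to the identity need not be close to the identity.

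**Proposition 12.** *Suppose that each round activates only the violated bound of least index, or only one bound with the largest violation. For either rule and every $\kappa>1$, the loss factor is unbounded over the problems with $\operatorname{cond}(Q)\le\kappa$.*

*Proof.* Put $\beta=\pi^{-1}\log\kappa$ and $\phi=\beta\operatorname{artanh}\omega$ for $|\omega|<1$, so that $|\operatorname{Im}\phi|<\frac14\log\kappa$. Define

$$\Lambda(\omega^2)=\begin{pmatrix}\cos\phi&-\omega\sin\phi\\\omega^{-1}\sin\phi&\cos\phi\end{pmatrix}.$$

The entries are even analytic functions of $\omega$ with real coefficients. The matrix is the conjugate by $\operatorname{diag}(\omega,1)$ of a normal matrix with eigenvalues $e^{\pm i\phi}$. Hence $\|\Lambda^{\pm1}\|\le\kappa^{1/4}/|\omega|$, and the maximum principle gives $\|\Lambda^{\pm1}\|\le\kappa^{1/4}$. By (10), the Toeplitz matrix $L$ with $k$ diagonal blocks defines a problem (8) with $\operatorname{cond}(Q)\le\kappa$. Since $\Lambda(0)=\left(\begin{smallmatrix}1&0\\\beta&1\end{smallmatrix}\right)$, the matrix $L$ is lower triangular with unit diagonal.

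Let $F$ be the second column of $\Lambda$ and let $\zeta_0=\tanh^2(\pi/(2\beta))<1$. Then $F(\zeta_0)=(-\sqrt{\zeta_0},0)^\top\le0$. For $w_j=(0,\zeta_0^{1-j})^\top$, the vector $x^0=Lw$ consists of the first $k$ Taylor coefficients of

$$\frac{F(\zeta)}{1-\zeta/\zeta_0}=\frac{F(\zeta_0)}{1-\zeta/\zeta_0}+G(\zeta),$$

where $G$ is bounded and analytic in the disc. The first term has nonpositive coefficients. So $\|r(x^0)\|$ is bounded independently of $k$, while $\|w\|\ge\zeta_0^{1-k}$. Both facts survive a small perturbation that makes $w>0$.

From now on we use blocks of size one in (9). Once the first $j-1$ variables are active, variable $j$ has the value $w_j>0$. The least index rule therefore activates all variables in order and returns $y=0$. We get $2(J(y)-J(x^0))=\|w\|^2$, whereas $2(J(x^\star)-J(x^0))\le\sqrt\kappa\,\|r(x^0)\|^2$. Hence $\rho\to\infty$ as $k\to\infty$.

For the second rule, replace variable $i$ by a group of $N_i$ variables. Let the $i$-th column of $P$ be the indicator vector of group $i$ divided by $\sqrt{N_i}$. Put

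$$\hat L=PLP^\top+I-PP^\top,\qquad\hat w=Pw .$$

Then $\hat L$ is lower triangular with identity blocks on the diagonal, and its singular values are those of $L$ together with 1. The norms of $w$ and $r(x^0)$ are unchanged. While group $i$ is being activated, its remaining variables equal $w_i/\sqrt{N_i}$ by (9). A variable in a later group $l$ is at most $\sum_p|L_{lp}|w_p/\sqrt{N_l}$. If $N_1,N_2,\dots$ increase fast enough, the rule activates the groups in order, and the same estimate for $\rho$ applies. □

**Remark 1.** Theorem 8 also holds, with the same $\Theta$ and $\kappa_*$, for the loop for box constraints in [10, Appendix], when $r$ measures the violations of both bounds. To see this, change the sign of every variable that is activated at its lower bound, and drop all bounds that are never activated. This gives a run with one-sided bounds and the same steps. Conversely, one-sided instances become box instances when distant lower bounds are added.

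**Remark 2.** The proof of Lemma 1 shows that the cut-off point $x^0-r(x^0)$ always has loss factor at most $\operatorname{cond}(Q)$. For $\kappa>\kappa_*$ the loop can therefore be exponentially worse than simply cutting off its starting point. For $\kappa>9+4\sqrt5$ this happens already with the banded Hessians of Lemma 6.

## 7 Conclusion

In the worst case, the feasibility loop of [10] is a constant-factor approximation below a critical condition number and exponentially unstable above it. This number lies between $16.4$ and $17.95$. For large $\kappa$ each round can multiply the infeasibility by about $\sqrt\kappa/4$. The stable range disappears if bounds are activated one at a time by least index or largest violation. For $\operatorname{cond}(Q)\le5$ the whole method runs without recursion and solves polynomially many linear systems.

Two constants remain open. One is the exact value of $\kappa_*$. The other is the infimum of the condition numbers at which the safeguard can be called when the loop may take any number of rounds. By Theorems 10 and 11 it lies between 5 and 8.
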